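\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{prop}{\textbf{Proposition}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\B}{\mathcal{B}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Worst-Case Error of Optimal Shift Exchange in $\mathcal{H}_2$ Model Reduction for Linear SISO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Jaimoukha proposed semidefinite programs for globally optimal $\Ht$ model reduction to orders one and two. The same programs can re-optimize one or two interpolation points (shifts) of a higher order model while the others stay fixed. We determine what such exchanges can certify for real single-input single-output (SISO) systems, granting an exact solver for $k$ shifts at a time. Let $\eps$ be the relative error of a stationary model of order $m>k$ that no exchange improves, and $\eps_*$ the optimal relative error. For $k\le3$ and $m\ge3$, $\eps$ can exceed $0.4$ while $\eps_*$ is arbitrarily small. Guarantees begin at $k=4$: then $\eps\le C_m\eps_*^\alpha$, and for each fixed $k\ge4$ the best exponent is of order $m^{-2}$. For relaxation systems, the best exponent is exactly $(m+k-2)/(2m-2)$ for all $k<m$. The bounds do not depend on the order of the full system.
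\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Simulation and controller design become expensive when a model has many states, and a standard remedy is to replace it by one of lower order. We consider a real, stable SISO system of minimal order $n$,
\begin{equation}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
with transfer function $G(s)=C(sI-A)^{-1}B$. For $m<n$, the optimal $\Ht$ model reduction problem is
\begin{equation}\label{eq:problem}
E_m(G)=\min_{\substack{\hat G\text{ real and stable}\\ \dim(\hat G)\le m}}\|G-\hat G\|_{\Ht}.
\end{equation}

A minimizer interpolates $G$ and its derivative at the mirror images of its own poles, called shifts \cite{ML}. The Iterative Rational Krylov Algorithm \cite{GAB} searches for such stationary models, which need not be globally optimal. Algebraic methods enumerate all of them, but their number grows rapidly with the orders \cite{HMC,LKD}. Zhu and Jaimoukha \cite{ZJ} give a semidefinite relaxation for $m=1,2$. They prove that it is exact for $m=1$ and observe exactness in examples for $m=2$. They propose it as a check on locally convergent methods, and leave higher orders open.

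There is a direct way to carry their programs to any order. If all but $k$ shifts are frozen, the choice of the remaining ones is again problem \eqref{eq:problem}, with reduced order $k$ and a modified vector $B$. This deflation underlies the greedy second order steps of Panzer et al.~\cite{PJWL}. It is also the basis of Qian's cyclic algorithm \cite{Qian}, which re-optimizes one complex pole at a time. We know of no earlier worst-case comparison between the models at which such exchanges stop and the global optimum.

In this paper, we make that comparison. Exact solvers of orders one, two and three give no guarantee at any larger order $m\ge3$, whereas order four gives one at every order. Thus the results of \cite{ZJ} must be extended to order four before exchange can certify small error for general systems. No extension to a fixed order $k$ yields a constant approximation ratio by exchange, even at order $k+1$. For relaxation systems, which include the impedances of RC networks, the first order program already gives $\eps\le C_m\sqrt{\eps_*}$, and we find the exact exponent for every $k$. Our proofs treat the error as a map from $\Hi$ to $\Ht$ and use an antipodal argument. Both ideas come from the minimax theory in \cite{BS,BCQ}.

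Section~\ref{sec:pre} collects the interpolation tools. Section~\ref{sec:main} states the main theorem and gives the constructions and the error bounds. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes. The appendix contains the construction for $k\ge4$.

\textit{Notation.} $\mathbb C^+$ is the open right half-plane, $\Ht$ and $\Hi$ are its Hardy spaces, and $\iu=\sqrt{-1}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\Ht$. A function is real if $f(\bar s)=\overline{f(s)}$. The relation $a\lesssim b$ means $a\le C_mb$ with $C_m$ depending only on $m$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{PRELIMINARIES}\label{sec:pre}
For $\lambda\in\mathbb C^+$ define
\[
b_\lambda(s)=\frac{s-\lambda}{s+\bar\lambda},\qquad
\kappa_\lambda(s)=\frac{\sqrt{2\re\lambda}}{s+\bar\lambda}.
\]
Then $\|\kappa_\lambda\|=1$ and $\langle G,\kappa_\lambda\rangle=\sqrt{2\re\lambda}\,G(\lambda)$. The pseudo-hyperbolic metric $d(\lambda,\mu)=|b_\lambda(\mu)|$ satisfies
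\begin{equation}\label{eq:metric}
1-d(\lambda,\mu)^2=|\langle\kappa_\lambda,\kappa_\mu\rangle|^2=\frac{4\re\lambda\,\re\mu}{|\mu+\bar\lambda|^2}.
\end{equation}

\begin{definition}
Shifts $s_1,\dots,s_m\in\mathbb C^+$ are encoded by the product $\theta=b_{s_1}\cdots b_{s_m}$. The set of real products of $m$ factors is $\B_m$, with $\B_0=\{1\}$. The strictly proper functions with denominator $\prod_j(s+\bar s_j)$ form the space $K_\theta=\Ht\ominus\theta\Ht$, and $P_\theta$ is the orthogonal projection onto it. For $f\in\Hi$, $T_f$ is the adjoint of multiplication by $f$ on $\Ht$.
\end{definition}

We use the standard relations $T_fT_g=T_{fg}$, $\|T_f\|\le\|f\|_\infty$, $T_f\kappa_\lambda=\overline{f(\lambda)}\kappa_\lambda$, $K_\theta=\ker T_\theta$ and
\[
G-P_\theta G=\theta\,T_\theta G .
\]
In particular, $\|P_\theta\kappa_\lambda\|^2=1-|\theta(\lambda)|^2$ and $E_j(G)=\inf_{\chi\in\B_j}\|T_\chi G\|$. Being a distance, $E_j$ is $1$-Lipschitz.

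For distinct shifts, put $\theta_j=\theta/b_{s_j}$. The unit vectors $v_j=\theta_j\kappa_{s_j}\in K_\theta$ satisfy
\begin{equation}\label{eq:lagrange}
\langle v_j,\kappa_{s_l}\rangle=\delta_{jl}\theta_j(s_j),\quad
P_\theta G=\sum_j\frac{\langle G,\kappa_{s_j}\rangle}{\theta_j(s_j)}\,v_j .
\end{equation}

\begin{definition}
A product $\theta\in\B_m$ and its model $G_m=P_\theta G$ are \emph{stationary} if $G-G_m\in\theta^2\Ht$.
\end{definition}

\begin{lem}[necessary condition]\cite{Bar,ML}, \cite[Thm.~2.2]{LKD}\label{lem:nec}
Problem \eqref{eq:problem} has a global minimizer of order exactly $m$. Every local minimizer of order exactly $m$ is stationary.
\end{lem}

\begin{lem}\cite{Sar}\label{lem:pick}
For $\theta\in\B_m$ and real $f\in\Hi$, let $\|f\|_\theta=\min_{g\in\Hi}\|f+\theta g\|_\infty$. This number is the norm of the operator $H\mapsto P_\theta(fH)$ on $\Ht$. The minimizing function $f+\theta g$ is unique and equals $\pm\|f\|_\theta\chi$, where $\chi$ is a real product of fewer than $m$ factors.
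\end{lem}

Conversely, every such $\chi$ has $\|\chi\|_\theta=1$, by Rouch\'e's theorem. The next two lemmas measure the distance of a model from models of lower order.

\begin{lem}\label{lem:dist}
Let $\theta\in\B_m$ and let $F\in K_\theta$ be real.

(a) $E_{m-1}(F)=\min\{\|T_fF\|: f\text{ real},\ \|f\|_\theta=1\}$.

(b) If $\|\cdot\|_\theta$ is a norm on a two-dimensional space of real functions, and $\|T_fF\|\le\eta\|f\|_\theta$ there, then $E_{m-2}(F)\le\eta$.
\end{lem}
\begin{proof}
Since $T_fF$ depends only on $f$ modulo $\theta$, part (a) follows from Lemma~\ref{lem:pick}. For (b), represent each $f$ on the unit circle of the space by $\sigma_f\chi_f$, with $\sigma_f=\pm1$. By Montel's theorem and uniqueness, $\sigma_f\chi_f$ depends continuously on $f$ for locally uniform convergence. If all $\chi_f$ had degree $m-1$, their zeros would be continuous in $f$ by Hurwitz's theorem, and so would $\sigma_f$. This is impossible because $\sigma_{-f}=-\sigma_f$. Hence some $\chi_f$ has degree at most $m-2$.
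\end{proof}

\begin{lem}\label{lem:real}
Let $F=\sum_{j=1}^mw_j\kappa_{s_j}$ with distinct $s_j>0$ and real $w_j\ne0$. Put $\pi_j=\prod_{l\ne j}d(s_l,s_j)$ and $\mu=\min_j|w_j|\pi_j^2$. Then $E_{m-1}(F)\ge\mu/m$. If the $w_j$ have a common sign, then $E_{m-1}(F)\le\mu$.
\end{lem}
\begin{proof}
For real $f$, \eqref{eq:lagrange} gives $|w_jf(s_j)|\pi_j=|\langle T_fF,v_j\rangle|\le\|T_fF\|$. The interpolant $\sum_jf(s_j)\theta_j/\theta_j(s_j)$ then shows that $\|f\|_\theta\le m\|T_fF\|/\mu$.

For the second claim, write $v_j=\sum_lc_l\kappa_{s_l}$, where $|c_j|=1/\pi_j$. Choose a real $f$ with $f(s_l)=c_l/w_l$. Then $T_fF=v_j$. As the kernels have positive inner products,
\[
\|f\|_\theta\ge\|T_fv_j\|=\Big\|\sum_l\frac{c_l^2}{w_l}\kappa_{s_l}\Big\|\ge\frac1{|w_j|\pi_j^2}.
\]
Both claims now follow from Lemma~\ref{lem:dist}(a).
\end{proof}

\section{OPTIMAL EXCHANGE OF INTERPOLATION POINTS}\label{sec:main}
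In this section, we define the exchange test and bound the error of the models that pass it.

\begin{definition}
A \emph{block of order $j\ge1$} of $\theta\in\B_m$ is a factorization $\theta=\phi\psi$ with $\psi\in\B_j$. A stationary $\theta$ is \emph{$k$-optimal} if $\|T_{\phi\chi}G\|\ge\|T_\theta G\|$ for every block of order $j\le k$ and every $\chi\in\B_j$.
\end{definition}

Equivalently, each $\psi$ solves the order $j$ reduction problem for
\[
T_\phi G=C(sI-A)^{-1}\phi(-A)B .
\]
For $j=1,2$, these are the problems of \cite[Props.~1 and~2]{ZJ} with $B$ replaced by $\phi(-A)B$. Every global minimizer is $k$-optimal. Throughout, we write
\[
R=G-G_m,\qquad e=\|R\|,\qquad e_*=E_m(G),
\]
and $\eps=e/\|G\|$, $\eps_*=e_*/\|G\|$. We let $\theta_*\in\B_m$ belong to a global minimizer.

Let $\alpha(m,k)$ be the supremum of the $\alpha\ge0$ for which $\eps/\eps_*^\alpha$ is bounded over all systems of order $n>m$ and all their $k$-optimal models of order $m$. A \emph{relaxation system} has the form $\sum_l\nu_l/(s+\lambda_l)$ with $\nu_l,\lambda_l>0$.

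\begin{thm}\label{thm:main}
Let $1\le k<m$.

(i) Let $k\le3$ and $m\ge3$. For every $\delta>0$, some system has a $k$-optimal strict local minimizer with $\eps>0.4$ and $\eps_*<\delta$. Hence $\alpha(m,k)=0$.

(ii) If $k\ge4$, then
\[
\frac1{2\lceil m/2\rceil^2}\le\alpha(m,k)\le\frac{k^2}{\lfloor m/2\rfloor^2}.
\]

(iii) Every $k$-optimal model of a relaxation system satisfies
\[
\eps\lesssim\eps_*^{(m+k-2)/(2m-2)} .
\]
No larger exponent is valid, even for strict local minimizers and $n=m+1$. In particular, $\eps/\eps_*$ is unbounded.
\end{thm}

\subsection{Models that no exchange improves}
We begin with a criterion that excludes a given exchange.

\begin{lem}\label{lem:crit}
Let $\theta=\phi\psi$ be a block of order $j$ of a stationary product, and write $R=\theta^2W$. If $\chi\in\B_j$, $\chi\ne\psi$, and
\[
3\|P_\chi W\|<E_{j-1}(T_\phi G_m),
\]
then $\|T_{\phi\chi}G\|>e$.
\end{lem}
\begin{proof}
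Put $X=T_{\phi\chi}G_m\in K_\psi$ and $Y=\psi\theta W$. Then $T_{\phi\chi}G=X+T_\chi Y$. Both $\chi X$ and $K_\chi$ lie in $K_{\chi\psi}$. With $y=\|P_{\chi\psi}Y\|$, we therefore have
\begin{align*}
\|T_{\phi\chi}G\|^2-e^2&=\|X\|^2+2\langle\chi X,Y\rangle-\|P_\chi Y\|^2\\
&\ge\|X\|^2-2y\|X\|-y^2 .
\end{align*}
Since $K_{\chi\psi}=K_\psi\oplus\psi K_\chi$,
\[
y=\|P_\chi(\theta W)\|=\|P_\chi(\psi\phi P_\chi W)\|\le\|\psi\|_\chi\|P_\chi W\|.
\]
By Lemma~\ref{lem:pick}, $\|\psi\|_\chi=\|P_\chi(I-P_\psi)\|$. This is the sine of the largest principal angle between two distinct spaces of dimension $j$, so $\|\psi\|_\chi=\|\chi\|_\psi>0$. Lemma~\ref{lem:dist}(a) now gives $\|X\|\ge\|\chi\|_\psi E_{j-1}(T_\phi G_m)>3y$, and the claim follows.
\end{proof}

Next, we add remote modes to a given model and keep them too weak to be worth an exchange.

\begin{prop}\label{prop:trap}
Let $\theta\in\B_m$ have simple zeros, let $F\in K_\theta$ be real of order exactly $m$, and let $\rho>0$. Consider either of two cases.

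(a) $3\rho<E_{j-1}(T_\phi F)$ for all blocks of order $j\le k$. Set $h=p=1$ and $U_t=\kappa_{1/t}$.

(b) $k\le3$, and $\rho<E_{j-2}(T_\phi F)$ for all blocks of order $2\le j\le k$. Take $1\le h\le m/2$, and set $p=2h$ and
\[
U_t=\frac1{\sqrt2}\sum_{l=1}^h(\kappa_{t+\iu l}+\kappa_{t-\iu l}).
\]

For all small $t>0$, the system $G=F+\rho U_t$ has a $k$-optimal strict local minimizer of order $m$. Moreover $e_*\le E_{m-p}(F)$, while $e^2\to h\rho^2$ and $\|G\|^2\to\|F\|^2+h\rho^2$ as $t\to0$.
\end{prop}
\begin{proof}
The bound on $e_*$ holds because $U_t$ has order $p$. By \eqref{eq:metric}, the kernels in $U_t$ tend weakly to zero and are asymptotically orthonormal. Hence
\[
\|T_\chi G\|^2\to\|T_\chi F\|^2+h\rho^2
\]
uniformly on a compact neighborhood of $\theta$ in $\B_m$. The limit is minimal only at $\theta$, so there are local minimizers $\theta_t\to\theta$. Their models tend to $F$ and are stationary by Lemma~\ref{lem:nec}. The corresponding functions $W$ are
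\begin{equation}\label{eq:Wt}
W_t=T_{\theta_t}^2G=\rho\,T_{\theta_t}^2U_t+o(1).
\end{equation}
Thus $\|P_{\theta_t}W_t\|\to0$, and Lemma~\ref{lem:crit} with $\phi=1$ shows that the minimizers are strict.

Suppose that, along a sequence $t\to0$, a block $\phi_t\psi_t$ of order $j\le k$ is improved by some $\chi_t$. We may assume that it converges to a block $\phi\psi$ of $\theta$. Since $T_\phi F$ has order exactly $j$, Lemma~\ref{lem:crit} gives
\[
\liminf 3\|P_{\chi_t}W_t\|\ge E_{j-1}(T_\phi F)>0 .
\]
In case (a) this contradicts $\|W_t\|\to\rho$.

In case (b), \eqref{eq:Wt} shows that $|\chi_t(t+\iu l)|$ stays away from $1$ for some $l$, along a subsequence. By \eqref{eq:metric}, $\chi_t$ has a conjugate pair of zeros tending to $\pm\iu l$. The factor of this pair tends to $1$ on $\mathbb C^+$, so
\[
\|T_{\phi_t\chi_t}F\|\ge E_{j-2}(T_\phi F)-o(1).
\]
As $j\le3$, any other zero of $\chi_t$ is real. By \eqref{eq:metric}, $|\phi_t\chi_t|\to1$ at $t\pm\iu l'$ for each of the other $h-1$ indices $l'$. Therefore
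\[
\liminf\|T_{\phi_t\chi_t}G\|^2\ge E_{j-2}(T_\phi F)^2+(h-1)\rho^2>h\rho^2,
\]
which is again a contradiction.
\end{proof}

Part (i) rests on a parity obstruction. A nearly real conjugate pair of shifts does the work of one real shift, but the single state that it can release cannot model a resonance.

\textit{Proof of Theorem~\ref{thm:main}(i).}
We use case (b) with $\rho=0.9$. Let $m\ge4$, $h=\lfloor m/4\rfloor$ and $F_0=\sum_{l=1}^{\lceil m/2\rceil}\kappa_{L^l}$. Obtain $F$, of order $m$, by replacing each of the first $\lfloor m/2\rfloor$ terms $\kappa_\lambda$ by $(\kappa_{\lambda+\iu\tau}+\kappa_{\lambda-\iu\tau})/2$.

A block of order $j\in\{2,3\}$ consists of one conjugate pair and, if $j=3$, the only real shift. As $\tau\to0$, $T_\phi F$ tends to a combination of $j-1$ of the kernels $\kappa_{L^l}$. As $L\to\infty$, these kernels become orthonormal and the coefficients tend to $\pm1$. Any $x>0$ differs from one of two given points $L^l$ by a factor of at least $\sqrt L$, so $T_{b_x}$ leaves one of two such terms almost unchanged in norm. Hence $E_{j-2}(T_\phi F)>0.9$ for a large fixed $L$ and all small $\tau$.

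Since $\|F\|^2$ is arbitrarily close to $\lceil m/2\rceil\le4h$ and $0.81/4.81>0.4^2$, Proposition~\ref{prop:trap} gives $\eps>0.4$. Also $m-2h\ge\lceil m/2\rceil$, so $e_*\le\|F-F_0\|\to0$ as $\tau\to0$.

For $m=3$ we have $k\le2$. Take $h=1$ and
\begin{equation}\label{eq:F3}
F=\tfrac12(\kappa_{1+\iu\tau}+\kappa_{1-\iu\tau})+\tau\kappa_{100}.
\end{equation}
The only block of order two has $\|T_\phi F\|\to99/101>0.9$. Here $e_*\le\|F-\kappa_1\|\to0$ and $\eps^2\to0.81/1.81$. \hfill$\blacksquare$

\subsection{Fourth order exchange}
We now prove the error bounds. The first step shows that a stationary model with $e\gg e_*$ is nearly non-minimal. If no real shift can reduce its error appreciably, then it has two nearly redundant states.

\begin{lem}\label{lem:red}
Let $\theta\in\B_m$ be stationary, $m\ge2$, and put $\gamma=\sup_{x>0}|\langle R,\kappa_x\rangle|$. Then
\begin{align}
\min\{e,E_{m-1}(G_m)\}&\le32m\,e_*,\label{eq:red1}\\
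\min\{e,E_{m-2}(G_m)\}&\lesssim e_*+\gamma.\label{eq:red2}
\end{align}
\end{lem}
\begin{proof}
For \eqref{eq:red1}, set $r=1$, $\omega=1$ and $R'=R$.

For \eqref{eq:red2}, set $r=2$. Choose $y_0>0$ so that the frequencies $|y|\le y_0$ carry half of $\|R\|^2$. The points $y_0(1+l/m)$, $0\le l\le m$, have mutual distances $d\ge1/(4m)$. One of them, say $\xi$, is therefore at distance at least $1/(8m)$ from every shift. Set $\omega=b_\xi$ and
\[
R'=R-\theta(\xi)^{-2}\langle R,\kappa_\xi\rangle\,\theta^2\kappa_\xi ,
\]
so that $\|R-R'\|\le(8m)^{2m}\gamma$.

In both cases $R'\in\theta^2\omega\Ht$, and every real proper function $v$ with the denominator of $\omega$ satisfies
\begin{equation}\label{eq:v}
\|vR\|\ge\tfrac14\|v\|_\infty\,e .
\end{equation}
This is trivial for $r=1$. For $r=2$, write $v=(as+a'\xi)/(s+\xi)$, so that $\|v\|_\infty=\max\{|a|,|a'|\}$. Then $|v(\iu y)|^2$ is at least $a^2/5$ for $|y|\ge y_0$ and at least $a'^2/2$ for $|y|\le y_0$, which gives \eqref{eq:v}.

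The real proper functions with the denominator of $\theta\omega$ that are divisible by $\theta_*$ form a space of dimension $r$. Let $f$ be in this space, with $\|f\|_\infty=1$. Then $\|T_fG\|\le e_*$. On the imaginary axis, $\bar f\theta\omega$ agrees with a function in $\Hi$. Hence $T_fR'=\bar fR'\in\theta\Ht$, which is orthogonal to $T_fG_m\in K_\theta$. It follows that
\[
\|T_fG_m\|^2+\|fR'\|^2\le(e_*+\|R-R'\|)^2 .
\]
Thus $\|T_fG_m\|$ and $\|fR\|$ are at most $\eta=e_*+2\|R-R'\|$.

Split $f/\theta=v+v_-$, with $v$ as in \eqref{eq:v} and $v_-$ strictly proper, antistable and of order at most $m$. By Nehari's theorem, the Hankel norm of $v_-(-s)$ is $\|f\|_\theta$. The $\Hi$ norm of a stable strictly proper system is at most twice the sum of its Hankel singular values \cite{Glo}. So $\|v_-\|_\infty\le2m\|f\|_\theta$, and \eqref{eq:v} yields
\[
\eta\ge\|fR\|\ge\big(\tfrac14-4m\|f\|_\theta\big)e .
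\]
If $e>8\eta$, then $\|f\|_\theta>1/(32m)$ and $\|T_fG_m\|\le32m\eta\|f\|_\theta$ for all such $f$. Lemma~\ref{lem:dist} then gives $E_{m-r}(G_m)\le32m\eta$.
\end{proof}

The second step releases a redundant state by changing at most two shifts.

\begin{lem}\label{lem:prune}
Let $\theta\in\B_m$, let $F\in K_\theta$ be real with $\|F\|\le1$, and put $N=\lceil m/2\rceil$. Some $\chi\in\B_{m-1}$ shares with $\theta$ a real factor of degree at least $m-2$ and satisfies
\[
\|T_\chi F\|\le2E_{m-1}(F)^{1/N}.
\]
\end{lem}
\begin{proof}
Write $\theta=\psi_1\cdots\psi_N$ with real factors of degree one or two. Let
\[
a=\min_lE_{\deg\psi_l-1}(T_{\theta/\psi_l}F)\le1 .
\]
This value equals $\|T_\chi F\|$ for some $\chi$ of the required form. We may assume $a>0$.

Given a real $f$, put $g_1=f$ and write $g_l=f_l+\psi_lg_{l+1}$ with $f_l$ real and $\|f_l\|_\infty=\|g_l\|_{\psi_l}$. Let $\eta_l=\|T_{\psi_1\cdots\psi_{l-1}g_l}F\|$. Then $\|T_{g_l}T_{\theta/\psi_l}F\|\le\eta_l$, so $\|f_l\|_\infty\le\eta_l/a$ by Lemma~\ref{lem:dist}(a). Consequently
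\[
\eta_{l+1}\le\eta_l+\|f_l\|_\infty\le(1+1/a)\eta_l .
\]
Since $f\equiv\sum_l\psi_1\cdots\psi_{l-1}f_l$ modulo $\theta$,
\[
\|f\|_\theta\le\big((1+1/a)^N-1\big)\eta_1\le(2/a)^N\|T_fF\| .
\]
Hence $E_{m-1}(F)\ge(a/2)^N$.
\end{proof}

The third step spends the released states on the error $R$.

\begin{lem}\label{lem:gain}
Let $\theta\in\B_m$ be $k$-optimal.

(a) Let $r\in\{1,2\}$ and let $\chi\in\B_{m-r}$ share with $\theta$ a real factor of degree at least $m-k$. Then
\[
|\langle R,\kappa_\lambda\rangle|^2\le2e\,\|T_\chi G_m\|
\]
for all $\lambda>0$, and for all $\lambda\in\mathbb C^+$ if $r=2$.

(b) If $e_*\le e/4$, then $|\langle R,\kappa_\lambda\rangle|\gtrsim e$ for some $\lambda\in\mathbb C^+$. If $\theta\theta_*$ has only real zeros, $\lambda$ can be taken real.
\end{lem}
\begin{proof}
(a) Choose $\omega\in\B_r$ with $\omega(\lambda)=0$. Replacing $\theta$ by $\chi\omega$ is an admissible exchange. Hence
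\[
e\le\|T_{\chi\omega}G\|\le\|T_\chi G_m\|+\sqrt{e^2-|\langle R,\kappa_\lambda\rangle|^2},
\]
and $\sqrt{e^2-x}\le e-x/(2e)$ gives the claim.

(b) The product $\Theta=\theta\theta_*$ has $M=2m$ zeros, and $\|T_\Theta R\|=\|T_\Theta G\|\le e/4$. Move each zero $\mu$ in turn to one of the $M$ points $\mu+x\re\mu$, where $x=l/(4M^2)$ and $0\le l<M$. These points have mutual distances at least $1/(10M^2)$. We can thus keep each new zero at distance at least $1/(20M^2)$ from those already placed.

Each factor changes by at most $x$ in $\Hi$, so the new product satisfies $\|\Theta'-\Theta\|_\infty\le1/4$. Therefore $\|T_{\Theta'}R\|\le e/2$ and $\|P_{\Theta'}R\|\ge e/2$. By \eqref{eq:lagrange}, one of the zeros of $\Theta'$ serves as $\lambda$.
\end{proof}

\begin{prop}\label{prop:four}
Every $4$-optimal model of order $m>4$ satisfies $\eps\lesssim\eps_*^{1/(2N^2)}$, where $N=\lceil m/2\rceil$.
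\end{prop}
\begin{proof}
Normalize $\|G\|=1$, and assume $e>32me_*$, since otherwise the claim holds. By \eqref{eq:red1} and Lemma~\ref{lem:prune}, some $\chi_1\in\B_{m-1}$ keeps at least $m-2$ shifts of $\theta$ and has $\|T_{\chi_1}G_m\|\lesssim e_*^{1/N}$. Lemma~\ref{lem:gain}(a) gives $\gamma\lesssim e_*^{1/(2N)}$.

By \eqref{eq:red2}, either $e\lesssim e_*^{1/(2N)}$ and we are done, or the same bound holds for $E_{m-2}(G_m)$. In the latter case it also holds for $E_{m-2}(P_{\chi_1}G_m)$. Applying Lemma~\ref{lem:prune} to $\chi_1$ and $P_{\chi_1}G_m$, we obtain $\chi_2\in\B_{m-2}$ with
\[
\|T_{\chi_2}G_m\|\le\|T_{\chi_1}G_m\|+\|T_{\chi_2}P_{\chi_1}G_m\|\lesssim e_*^{1/(2N^2)} .
\]
Each of the two steps removes at most two shifts, so $\chi_2$ shares with $\theta$ a real factor of degree at least $m-4$. Lemma~\ref{lem:gain} with $r=2$ gives $e^2\lesssim e\|T_{\chi_2}G_m\|$.
\end{proof}

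This proves the left inequality of Theorem~\ref{thm:main}(ii). The right one is proved in the appendix.

\subsection{Relaxation systems}
The following fact is known from the approximation of Markov functions \cite{BSW}. We include the short proof.

\begin{lem}\label{lem:gauss}
A stationary model of order $m<n$ of a relaxation system is a relaxation system with $m$ distinct poles.
\end{lem}
\begin{proof}
Let $q$ be the denominator of $\theta$. Stationarity gives $G\perp\theta K_\theta$. This says that $q(-x)$ is the $m$th orthogonal polynomial for the weights $\nu_l/q(\lambda_l)^2$ at the points $\lambda_l$. Its zeros $s_j$ are thus simple and positive. Gauss quadrature provides $\nu_j'>0$ with $\sum_l\nu_lH(\lambda_l)=\sum_j\nu'_jH(s_j)$ for all $H\in K_{\theta^2}$. Hence $G_m=\sum_j\nu'_j/(s+s_j)$.
\end{proof}

\textit{Proof of Theorem~\ref{thm:main}(iii).}
Put $\alpha=(m+k-2)/(2m-2)$. Normalize $\|G\|=1$ and assume $e>32me_*$. By Lemma~\ref{lem:gauss}, $\theta\theta_*$ has only real zeros, and $G_m=\sum_jw_j\kappa_{s_j}$ with $0<w_j\le\|G_m\|\le1$. By \eqref{eq:red1} and Lemma~\ref{lem:real}, $w_j\pi_j^2\lesssim e_*$ for some $j$.

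Let $J$ consist of $j$ and the indices of the $k-1$ shifts nearest to $s_j$ in the metric $d$. Let $\phi$ be the product over the other shifts. The shifts in $J$ are consecutive on the real axis, so the coefficients of $T_\phi G_m=\sum_{l\in J}w_l\phi(s_l)\kappa_{s_l}$ have a common sign. Lemma~\ref{lem:real} gives
\begin{align*}
E_{k-1}(T_\phi G_m)&\le w_j\pi_j\prod_{l\in J\setminus\{j\}}d(s_l,s_j)\\
&\le w_j\pi_j^{1+\frac{k-1}{m-1}}\le(w_j\pi_j^2)^\alpha\lesssim e_*^\alpha .
\end{align*}
Thus some $\chi\in\B_{m-1}$ divisible by $\phi$ has $\|T_\chi G_m\|\lesssim e_*^\alpha$. Lemma~\ref{lem:gain} with $r=1$ yields $e\lesssim e_*^\alpha$.

For sharpness, take $F=\sum_{l=1}^m\kappa_{1+l\tau}$ with $\tau\to0$. All distances between its shifts are $\asymp\tau$. By Lemma~\ref{lem:real}, $E_{m-1}(F)\lesssim\tau^{2m-2}$, while each block of order $j\le k$ satisfies
\[
E_{j-1}(T_\phi F)\gtrsim\tau^{m-j}\tau^{2j-2}\ge\tau^{m+k-2}.
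\]
Proposition~\ref{prop:trap}(a) applies with $\rho\asymp\tau^{m+k-2}$. It gives a relaxation system of order $m+1$ with $\eps\asymp\tau^{m+k-2}$ and $\eps_*\lesssim\tau^{2m-2}$. \hfill$\blacksquare$

\section{NUMERICAL EXAMPLE}\label{sec:ex}
We evaluate the constructions for $k=2$ and $m=3$, the first order beyond \cite{ZJ}. With $a=(1+\tau)/(1-\tau)$, consider
\begin{align*}
G_{\rm I}(s)&=\frac{\sqrt2(s+1)}{(s+1)^2+\tau^2}+\frac{10\sqrt2\,\tau}{s+100}+\frac{1.8\sqrt t\,(s+t)}{(s+t)^2+1},\\
G_{\rm II}(s)&=\frac{\sqrt{2/a}}{s+1/a}+\frac{\sqrt2}{s+1}+\frac{\sqrt{2a}}{s+a}+\frac{\tau^3\sqrt{2/t}}{7(s+1/t)} .
\end{align*}
In each case $F$ is the sum of all terms but the last.

The first system uses \eqref{eq:F3}, and comparing impulse responses gives $\|F-\kappa_1\|\le\tau+\tau^2$. The second is a relaxation system. For it, Lemma~\ref{lem:real} gives $E_2(F)\le\tau^4$, and $E_{j-1}(T_\phi F)\ge\tau^3/2$ for all blocks of order $j\le2$.

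By Proposition~\ref{prop:trap}, both systems have, for sufficiently small $t$, a strict local minimizer near $F$ that no exchange of one or two shifts improves. Table~\ref{tab} lists the resulting bounds. They follow from the estimates above and involve no simulation.

\begin{table}[ht]
\centering
\caption{Relative errors for $k=2$, $m=3$ and sufficiently small $t$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Model}&$\tau$&$\eps\ge$&$\eps_*\le$&$\eps/\eps_*\ge$\\\hline
$G_{\rm I}$&$10^{-2}$&$0.66$&$7.6\times10^{-3}$&$89$\\\hline
$G_{\rm I}$&$10^{-4}$&$0.66$&$7.5\times10^{-5}$&$8900$\\\hline
$G_{\rm II}$&$10^{-2}$&$4.7\times10^{-8}$&$3.4\times10^{-9}$&$14$\\\hline
$G_{\rm II}$&$10^{-4}$&$4.7\times10^{-14}$&$3.4\times10^{-17}$&$1400$\\\hline
\end{tabular}
\end{table}

\section{CONCLUSIONS}\label{sec:con}
We have determined what global solvers of low order can certify about a higher order stationary model through shift exchange. For general real SISO systems, order four is the smallest that gives a guarantee at all reduced orders, and for fixed $k\ge4$ the best exponent is of order $m^{-2}$. For relaxation systems, the first and second order problems of \cite{ZJ} give the sharp exponents $1/2$ and $m/(2m-2)$. The results do not restrict relaxations that treat all $m$ shifts at once. Our constants grow rapidly with $m$, and the exact value of $\alpha(m,k)$ for $k\ge4$ remains open.

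\appendix[Proof of the Upper Bound on $\alpha(m,k)$]
Put $\ell=\lfloor m/2\rfloor$ and $\ell'=m-\ell$. Since $\alpha(m,k)<1$ by Theorem~\ref{thm:main}(iii), we may assume $\ell>k$. Fix $\beta\in(k,\ell)$, let $\tau>0$ be small, and put
\[
\sigma=\tau^{\ell/\beta},\qquad r=1-\tau^{2(\ell-\beta)} .
\]
We construct a $k$-optimal model with $\eps\asymp\tau^\beta$ and $\eps_*\lesssim\sigma^\ell$. This gives $\alpha(m,k)\le\beta^2/\ell^2$, and the claim follows as $\beta\downarrow k$.

\textit{The system.} Let $z=b_1$. The functions $z^l\kappa_1$, $l\ge0$, form an orthonormal basis on which $T_z$ is the backward shift. For a real power series $p=\sum_lp_lz^l$, define
\[
[p]_j=\sum_{l<j}p_lz^{j-1-l}\kappa_1\in K_{z^j}.
\]
Then $T_f[p]_j=[fp]_j$ for real $f$, and $T_z[p]_j=[p]_{j-1}$. Define $[p]'_j$ in the same way from $\zeta=b_L$ and $\kappa_L$, with $L$ large in terms of $\tau$.

The polynomial
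\[
D(z)=(z^2+r^2)\,\frac{z^\ell-\tau^\ell}{z-\tau}
\]
has $\ell+1$ zeros, all in the open unit disk. With $\tilde D(z)=z^{\ell+1}D(1/z)$, set
\[
F_1=\Big[\frac{z-\tau}{z^2+r^2}\Big]_\ell,\quad
F_2=[\zeta-\sigma]'_{\ell'},\quad
W=\frac{\tau^\ell\kappa_1}{\tilde D(z)} .
\]
Let $\theta=z^\ell\zeta^{\ell'}$, $F=F_1+F_2$ and $G=F+\theta^2W$. Then $\theta$ is stationary with $G_m=F$. The order of $G$ exceeds $m$, because $G-F\ne0$ has $2m$ zeros. Also $\|G\|\asymp1$ and $e=\|W\|\asymp\tau^\ell(1-r)^{-1/2}=\tau^\beta$.

\textit{The optimal error.} On the imaginary axis $\bar D=z^{-\ell-1}\tilde D$. Hence
\[
T_D(z^{2\ell}W)=\tau^\ell z^{\ell-1}\kappa_1=-T_DF_1 .
\]
As $\tilde D$ is invertible in $\Hi$, the function $F_1+z^{2\ell}W$ lies in $\ker T_{D/\tilde D}$ and has order at most $\ell+1$. Lemma~\ref{lem:dist}(a) with $f=(\zeta^{\ell'}-\sigma^{\ell'})/(\zeta-\sigma)$ gives $E_{\ell'-1}(F_2)\le\sigma^{\ell'}$. Finally, $\|(\zeta^{2\ell'}-1)W\|\to0$ as $L\to\infty$. Thus $e_*\le2\sigma^\ell$ for large $L$.

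\textit{The blocks.} Let $\psi=z^a\zeta^{a'}$ with $j=a+a'\le k$. As $L\to\infty$, the spaces $K_{z^\ell}$ and $K_{\zeta^{\ell'}}$ become orthogonal. Moreover, $\zeta\to-1$ as a series in $z$, and $z\to1$ as a series in $\zeta$. For large $L$ and real $f$, we obtain
\begin{align*}
\|T_{f\phi}F\|&\asymp\|[(z-\tau)f]_a\|+\|[(\zeta-\sigma)f]'_{a'}\|,\\
\|f\|_\psi&\lesssim\|[f]_a\|+\|[f]'_{a'}\| .
\end{align*}
The second estimate uses the interpolant $\zeta^{a'}p_1(z)+z^ap_2(\zeta)$, where $p_1$ and $p_2$ are Taylor polynomials of $f/\zeta^{a'}$ and $f/z^a$. The two terms of the first estimate are $\gtrsim\tau^k\|[f]_a\|$ and $\gtrsim\sigma^k\|[f]'_{a'}\|$. Since $\sigma\le\tau$,
\begin{equation}\label{eq:A1}
E_{j-1}(T_\phi F)\gtrsim\sigma^k .
\end{equation}

If $a'=0$, or if the coefficient of $\zeta^{a'-1}$ in $f$ vanishes, the second term is at least $(1-\sigma)\|[f]'_{a'}\|$. For $j\ge2$ and $\chi\in\B_{j-2}$, the path $f=\chi b_x$, $0\le x\le\infty$, joins $\chi$ to $-\chi$ and so contains such an $f$. Along this path $\|f\|_\psi=1$ and $\|T_{f\phi}F\|\le\|T_{\chi\phi}F\|$. Therefore
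\begin{equation}\label{eq:A2}
E_{j-2}(T_\phi F)\gtrsim\tau^k .
\end{equation}

\textit{The exchanges.} The zeros of $\theta$ are real. By \eqref{eq:metric}, there is $\delta\in(0,1)$, depending only on $m$, such that $|\theta(\lambda)|^2\ge1/2$ whenever $\lambda\in\mathbb C^+$ and $|\lambda-\iu|<\delta$. Let $\chi\in\B_j$.

Suppose first that $\chi$ has no zero within $\delta$ of $\pm\iu$. By partial fractions, $W$ is a uniformly bounded function in $\Hi$ times a combination of $\kappa_\mu$ and $\kappa_{\bar\mu}$, where $z(\mu)=\iu r$. The coefficients are $\lesssim\tau^\ell(1-r)^{-1/2}$. Since $\mu\to\iu$ and $\re\mu\asymp1-r$, \eqref{eq:metric} gives $\|P_\chi\kappa_\mu\|^2\lesssim1-r$. Using $P_\chi(fH)=P_\chi(fP_\chi H)$, we get $\|P_\chi W\|\lesssim\tau^\ell=\sigma^\beta$. By \eqref{eq:A1} and Lemma~\ref{lem:crit}, $\chi$ is no improvement when $\tau$ is small.

Otherwise $\chi=b_\lambda b_{\bar\lambda}\chi'$ with $|\lambda-\iu|<\delta$. For $Z\in K_\theta$,
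\[
\|T_{b_\lambda}Z\|^2=\|Z\|^2-|\langle Z,P_\theta\kappa_\lambda\rangle|^2\ge|\theta(\lambda)|^2\|Z\|^2,
\]
and likewise for $\bar\lambda$. Hence $\|T_{\phi\chi}G\|\ge\frac12E_{j-2}(T_\phi F)-e$. By \eqref{eq:A2}, this exceeds $e\asymp\tau^\beta$ for small $\tau$. Thus $\theta$ is $k$-optimal. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{ML} L.~Meier and D.~G. Luenberger, ``Approximation of linear constant systems,'' \emph{IEEE Trans. Automat. Control}, vol.~12, 1967.
\bibitem{GAB} S.~Gugercin, A.~C. Antoulas, and C.~Beattie, ``$\Ht$ model reduction for large-scale linear dynamical systems,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, 2008.
\bibitem{HMC} B.~Hanzon, J.~M. Maciejowski, and C.~T. Chou, ``Optimal $H_2$ order-one reduction by solving eigenproblems for polynomial equations,'' arXiv:0706.1862, 2007.
\bibitem{LKD} S.~Lagauw, L.~Kayser, and B.~De~Moor, ``Porteous meets Walsh: Counting critical points for $\Ht$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems,'' arXiv:2611.00258, 2026.
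\bibitem{ZJ} W.~Zhu and I.~Jaimoukha, ``First and second order optimal $\Ht$ model reduction for linear continuous-time systems,'' arXiv:2508.17503, 2025.
\bibitem{PJWL} H.~K.~F. Panzer, S.~Jaensch, T.~Wolf, and B.~Lohmann, ``A greedy rational Krylov method for $\Ht$-pseudooptimal model order reduction with preservation of stability,'' in \emph{Proc. American Control Conf.}, 2013.
\bibitem{Qian} T.~Qian, ``Cyclic AFD algorithm for the best rational approximation,'' \emph{Math. Methods Appl. Sci.}, vol.~37, 2014.
\bibitem{BS} L.~Baratchart and F.~Seyfert, ``An $L^p$ analog to AAK theory for $p\ge2$,'' \emph{J. Funct. Anal.}, vol.~191, 2002.
\bibitem{BCQ} L.~Baratchart, S.~Chevillard, and T.~Qian, ``Minimax principle and lower bounds in $H^2$-rational approximation,'' arXiv:1501.01161, 2015.
\bibitem{Bar} L.~Baratchart, ``Existence and generic properties of $L^2$ approximants for linear systems,'' \emph{IMA J. Math. Control Inform.}, vol.~3, 1986.
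\bibitem{Sar} D.~Sarason, ``Generalized interpolation in $H^\infty$,'' \emph{Trans. Amer. Math. Soc.}, vol.~127, 1967.
\bibitem{Glo} K.~Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, vol.~39, 1984.
\bibitem{BSW} L.~Baratchart, H.~Stahl, and F.~Wielonsky, ``Asymptotic error estimates for $L^2$ best rational approximants to Markov functions,'' \emph{J. Approx. Theory}, vol.~108, 2001.
\end{thebibliography}
\end{document}
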